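\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cons}{\mathit{cons}}
\newcommand{\just}{\mathit{just}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\Stwo}{\Sigma^p_2}
\newcommand{\Ptwo}{\Pi^p_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ex}{\mathbb{E}}

\title{Conditional Lower Bounds on the Cost of Simulating Defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore showed that a finite propositional default theory that has extensions under a regular semantics can be simulated by a normal theory of polynomial size. The simulation takes an extension as a hint, introduces auxiliary defaults, and duplicates extensions. We prove nearly tight bounds on these three costs, assuming that the polynomial hierarchy does not collapse. Let $s$ be the size of the theory and $\varepsilon>0$. From Reiter's logic into any regular fail-safe logic, $s^{1-\varepsilon}$ bits of hint do not suffice to preserve consequences in polynomial time, and $s^{1-\varepsilon}$ auxiliary defaults do not suffice to preserve processes in polynomial size. From constrained or rational logic into Reiter's or justified logic, an extension-preserving translation of polynomial size must make more than $2^{s^{1-\varepsilon}}$ copies of some extension, provided that original processes can be efficiently recovered from translated ones. All three statements become false if $s^{1-\varepsilon}$ is replaced by $O(s)$. Without the recovery requirement, duplicates can be avoided if and only if $\Stwo$ is nonuniformly unambiguous.
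\end{abstract}

\section{Introduction}

In Reiter's default logic \cite{Rei80}, a sequence of correctly applied defaults may be a dead end. Justified and constrained default logic \cite{Luk88,DSJ94} have no dead ends, and neither has Reiter's logic on normal defaults. Such semantics are called \emph{fail-safe}. The following theory, where $\psi$ may contain variables other than the $x_i$, shows a use for dead ends.
\[
T=\left\langle
\left\{\frac{:x_i}{x_i},\ \frac{:\neg x_i}{\neg x_i} \;\middle|\; 1\le i\le k\right\}
\cup\left\{\frac{:\neg\psi}{\false}\right\},\ \emptyset\right\rangle
\]
The first $2k$ defaults choose an assignment, and the last one discards it unless it entails $\psi$.

Liberatore \cite{Lib04} proved that the extensions of such a theory, if it has any, can be reproduced by a normal theory of polynomial size with new variables. The normal theory simulates a run of the original one and checks it. If the check fails, it produces an extension fixed in advance. This works for every semantics in a large class, the regular ones. The construction has three costs, and we ask how far each can be reduced. Below, $m$ is the number of defaults of $T$ and $|T|\ge m$ is its size. Our lower bounds hold for every fixed $\varepsilon>0$ and assume $\Ptwo\not\subseteq\Stwo/\poly$, which is true unless the polynomial hierarchy collapses.

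The first cost is a \emph{hint}. The simulation can be built in polynomial time once an extension is known, and an extension is described by $m$ bits. Under a complexity assumption, \cite{Lib04} excludes polynomial-time translations that have no hint. We show that $|T|^{1-\varepsilon}$ bits are still too few, whatever they encode, even if only the skeptical consequences have to be preserved.

The second cost is the use of \emph{auxiliary defaults}. Again under a complexity assumption, \cite{Lib04} excludes polynomial-size translations that preserve the processes default by default. We show that processes can be preserved if $2m+O(\log|T|)$ further defaults may be interleaved with the original ones, and that $|T|^{1-\varepsilon}$ further defaults are too few.

The third cost is \emph{duplication}. In the example, every discarded assignment yields its own copy of the fixed extension. The bijection between extensions that \cite{Lib04} first asks of a faithful translation is therefore not achieved there. We give a bijective polynomial-size translation from Reiter's and justified default logic into normal default logic. For constrained and rational default logic, the existence of such a translation was left open in \cite{Lib07}, even with Reiter's logic as the target. We prove that one exists exactly when every problem in $\Stwo$ has polynomial-size unambiguous circuits with an NP oracle. We also consider translations that are \emph{traceable}, as the simulation is: from a process of the result one can efficiently recover a matching process of the original theory. For these, the non-collapse assumption forces more than $2^{|T|^{1-\varepsilon}}$ copies of some extension, while $2^m$ copies suffice.

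The three lower bounds follow from one theorem on nondeterministic computation, Theorem~\ref{counting}. It says that, for a search problem with up to $2^t$ solutions, even pruning to $2^{t-1}$ solutions collapses the polynomial hierarchy. The theorems of this kind in \cite{HNOS96,NRRS98} concern pruning to a constant number of solutions.

\section{Definitions}

\subsection{Default Logics}

We work in the framework of \cite{Lib04}. A default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\alpha$, justification $\just(d)=\beta$ and consequence $\cons(d)=\gamma$, all propositional. It is normal if $\beta=\gamma$. A default theory $T=\langle D,W\rangle$ consists of finitely many defaults $D=\{d_1,\dots,d_m\}$ and a finite consistent set of formulae $W$.

A \emph{process} is a sequence $\Pi$ of distinct defaults such that $W\cup\cons(\Pi)$ is consistent and each precondition follows from $W$ and the earlier consequences. A semantics says which processes are \emph{successful} and which are \emph{closed}. A process that is both is \emph{selected}, and its defaults form a \emph{selected set}. It generates the \emph{extension} $\Cn(W\cup\cons(\Pi))$. The skeptical consequences are the formulae common to all extensions. We use four particular semantics.

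\begin{description}
\item[Reiter:] $\Pi$ is successful if each of its justifications is consistent with $W\cup\cons(\Pi)$. It is closed if no $d\notin\Pi$ has its precondition entailed by, and its justification consistent with, $W\cup\cons(\Pi)$.
\item[Justified:] success is as for Reiter. $\Pi$ is closed if no $\Pi\cdot[d]$ is a successful process.
\item[Constrained:] $\Pi$ is successful if $W\cup\cons(\Pi)\cup\just(\Pi)$ is consistent. It is closed if no $\Pi\cdot[d]$ is a successful process.
\item[Rational:] success is as for constrained. $\Pi$ is closed if no $d\notin\Pi$ has its precondition entailed by $W\cup\cons(\Pi)$ and its justification consistent with $W\cup\cons(\Pi)\cup\just(\Pi)$; see \cite{MT95}.
\end{description}

The last two select the same processes when every justification entails its consequence. All four select the same processes when the defaults are normal, and we then speak of \emph{normal default logic}.

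\begin{definition}
A semantics is \emph{regular} if:
\begin{enumerate}
\item the empty process and all prefixes of successful processes are successful;
\item success and closure of a process depend only on the theory and on the set of defaults in the process;
\item both are decidable from these data in polynomial time with nonadaptive satisfiability tests.
\end{enumerate}
A regular semantics is \emph{fail-safe} if every successful process is a prefix of a selected one.
\end{definition}

This is the form in which regularity is used by the simulation of \cite{Lib04}. The four semantics above are regular. We need three standard facts.

\begin{lemma}\label{basic}
Fix a regular semantics.
\begin{enumerate}
\item In polynomial time with an NP oracle, one can decide whether $S\subseteq D$ is the set of some process, and if so compute one such process $\ord(S)$.
\item If the semantics is fail-safe, a successful process can be extended to a selected one with the same resources.
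\item In Reiter's and justified default logic, distinct selected sets generate distinct extensions.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Check that $W\cup\cons(S)$ is consistent, and repeatedly append the first unused default of $S$ whose precondition is entailed. Since entailment is monotone, this exhausts $S$ whenever some order does.

(2) A successful process $\Pi$ that is not closed is a proper prefix of a selected one. Hence some $\Pi\cdot[d]$ is a successful process. Append the first such $d$ and repeat.

(3) Suppose that selected processes $\Pi_1$ and $\Pi_2$ generate $E$, and that $d$ is in $\Pi_2$ but not in $\Pi_1$. The precondition and the consequence of $d$ are in $E$, and its justification is consistent with $E$. Then $\Pi_1$ is closed in neither semantics.
\end{proof}

\subsection{Circuits}

An \emph{oracle circuit} is a Boolean circuit that may contain gates deciding the satisfiability of the formula encoded by their inputs. A \emph{nondeterministic} oracle circuit has additional inputs, called the guess. Polynomial-size families of such circuits accept exactly the languages in $\Stwo/\poly$. If $\Ptwo\subseteq\Stwo/\poly$, the polynomial hierarchy collapses to its fourth level \cite{Yap83}.

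We say that \emph{$\Stwo$ is nonuniformly unambiguous} if every language in $\Stwo$ is accepted by polynomial-size nondeterministic oracle circuits that have at most one accepting guess on each input. This is a nonuniform version of $\Stwo=\mathrm{UP}^{\mathrm{NP}}$.

\subsection{Translations}

As in \cite{Lib04}, \textbf{translations are only required to work on theories that have extensions}, and they may introduce variables. Let $T$, on variables $X$, be translated into $T'$. An extension $E'$ of $T'$ is a \emph{copy} of an extension $E$ of $T$ if the two contain the same formulae over $X$. A translation may have the following properties.

\begin{description}
\item[Polysize:] $|T'|$ is polynomial in $|T|$. No bound on the running time is imposed.
\item[Consequence-preserving:] $T$ and $T'$ have the same skeptical consequences over $X$.
\item[Faithful:] every extension of $T$ has a copy, and every extension of $T'$ is a copy. The \emph{multiplicity} is the largest number of copies of one extension. The translation is \emph{bijective} if the multiplicity is always one.
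\item[Traceable:] it is faithful, and for each $T$ there is an oracle circuit, of size polynomial in $|T|$, that maps every selected process $\Pi'$ of $T'$ to a selected process $\Pi$ of $T$ such that the extension of $\Pi'$ is a copy of that of $\Pi$.
\item[Process-preserving with $h$ auxiliary defaults:] $T'$ has defaults $d'_1,\dots,d'_m$ and at most $h$ others. Deleting the others from the selected processes of $T'$, and replacing each $d'_i$ by $d_i$, gives exactly the selected processes of $T$.
\item[Polynomial-time with $h$ bits of hint:] there is a polynomial-time function $f$ such that, for each $T$, we have $T'=f(T,w)$ for some string $w$ of length at most $h$.
\end{description}

For $h=0$, the last two notions are those of \cite{Lib04}. The faithful translation of that paper is polynomial-time with $m$ bits of hint, the hint being a selected set. It is also traceable: one reads off the simulated process and, if that process is not selected, returns the one given by the hint. Table~\ref{results} lists our bounds.

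\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|}
 & Sufficient & Insufficient\\ \hline
Bits of hint & $m$ \cite{Lib04} & $|T|^{1-\varepsilon}$\\
Auxiliary defaults & $2m+O(\log|T|)$ & $|T|^{1-\varepsilon}$\\
Multiplicity, if traceable & $2^m$ & $2^{|T|^{1-\varepsilon}}$\\ \hline
\end{tabular}
\caption{The upper bounds are for translations from any regular semantics into normal default logic. The lower bounds assume $\Ptwo\not\subseteq\Stwo/\poly$; their sources and targets are given in Theorems~\ref{hints}, \ref{aux} and~\ref{copies}.}
\label{results}
\end{table}

\section{Translations}

We first build a normal theory with exactly one extension for each input accepted by an oracle circuit. Both translations of this section are obtained by choosing the circuit.

\subsection{Simulation of Circuits}

To avoid duplicates, all wrong guesses have to end in the same extension. We achieve this by saturation, a technique of Eiter and Gottlob \cite{EG95}: a guess that is not confirmed goes on to acquire both values of every bit.

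\begin{lemma}\label{selector}
Let $C$ be an oracle circuit with $r$ inputs and $g$ oracle gates that accepts a nonempty set $Q\subseteq\{0,1\}^r$. There is a normal theory $G$, of size polynomial in that of $C$ and with at most $2(r+g)+1$ defaults, whose extensions are in bijection with $Q$. It has variables $s_1,\dots,s_r$ such that the extension of $w\in Q$ contains $s_i$ if $w_i=1$ and $\neg s_i$ if $w_i=0$.
\end{lemma}

\begin{proof}
Let $N=r+g$; the case $N=0$ is trivial. A \emph{run} is a string of $N$ bits that consists of an accepted input followed by the values of the oracle gates on that input. Runs are in bijection with $Q$. Fix a run $\rho^0$.

Given any $\rho\in\{0,1\}^N$, evaluate $C$ using the values that $\rho$ claims for the oracle gates. This determines a query for each such gate. By induction along the circuit, $\rho$ is a run if and only if the output is 1, every query claimed satisfiable is satisfiable, and no other query is. By the Cook--Levin construction, there are therefore polynomial-size formulae $A$ and $B$ such that $\rho$ is a run different from $\rho^0$ if and only if
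\[
A(\rho,Y)\text{ is satisfiable and }B(\rho,Z)\text{ is unsatisfiable.}
\]
Here $Y$ and $Z$ are disjoint sets of variables. Take further variables $z$ and $p_j,q_j,s_j,v_j$ for $1\le j\le N$. The background theory $W_G$ consists of
\[
z\rightarrow\Big(A(p,Y)\wedge\bigwedge_j\big((p_j\leftrightarrow\neg q_j)\wedge(s_j\leftrightarrow p_j)\big)\Big)
\qquad\text{and}\qquad
\neg z\rightarrow(s=\rho^0).
\]
The defaults are the $2N$ guessing defaults $\frac{:p_j}{p_j}$ and $\frac{:q_j}{q_j}$, and the confirming default $\frac{\chi:z}{z}$, where
\[
\chi=\bigwedge_j(p_j\vee q_j)\ \wedge\
\Big(\Big[\bigwedge_j(p_j\rightarrow v_j)\wedge(q_j\rightarrow\neg v_j)\Big]\rightarrow\neg B(v,Z)\Big).
\]

Consider a process made of guessing defaults, and let $K$ be its set of consequences. When $z$ is false, $W_G$ constrains only the variables $s_j$. Hence every unused guessing default is applicable. For the same reason, the first conjunct of $\chi$ is entailed only if $K$ contains at least one of $p_j,q_j$ for each $j$. On the other hand, $z$ is consistent with $W_G\cup K$ only if $K$ contains at most one of them.

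Suppose that $K$ contains exactly one for each $j$, and define $\rho_j=1$ if $p_j\in K$ and $\rho_j=0$ otherwise. Then $z$ is consistent with $W_G\cup K$ if and only if $A(\rho,Y)$ is satisfiable. If $B(\rho,Z)$ is unsatisfiable then $\chi$ is entailed, because $K$ and the formula in square brackets force $v=\rho$. If $B(\rho,Z)$ is satisfiable, then $\chi$ fails in the following model of $W_G\cup K$: make $z$ false, set $s=\rho^0$ and $v=\rho$, make exactly the atoms of $K$ true among the $p_j$ and $q_j$, and give $Z$ a satisfying value.

The confirming default is thus applicable exactly when $K$ describes a run $\rho\ne\rho^0$. Once it is applied, all unused guessing defaults are blocked, and we obtain an extension that depends only on $\rho$ and entails $s=\rho$. A process without the confirming default is closed exactly when it contains all guessing defaults. All these processes generate one extension, which entails $\neg z$ and hence $s=\rho^0$.
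\end{proof}

We now let the variables $s_i$ control the defaults of a given theory.

\begin{lemma}\label{attach}
Let $T=\langle D,W\rangle$ be a theory with variables in $X$, and let $C$ and $Q$ be as in Lemma~\ref{selector}, with $r\ge m$. Suppose that, for each $w\in Q$, the set $S_w=\{d_i\mid i\le m,\ w_i=1\}$ is the set of some process of $T$. There is a normal theory $T'$, of size polynomial in those of $T$ and $C$, with defaults $d'_1,\dots,d'_m$ and at most $2(r+g)+1$ others, such that:
\begin{enumerate}
\item deleting the others from the selected processes of $T'$, and replacing $d'_i$ by $d_i$, gives exactly the processes of $T$ whose set is $S_w$ for some $w\in Q$;
\item the extensions of $T'$ are in bijection with $Q$, and that of $w$ contains the same formulae over $X$ as $\Cn(W\cup\cons(S_w))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build $G$ on variables outside $X$. Add $W$ to its background theory and, for each $d_i=\frac{\alpha_i:\beta_i}{\gamma_i}$, add the default
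\[
d'_i=\frac{s_i\wedge\alpha_i:\gamma_i}{\gamma_i}.
\]
At every stage of a process, the background theory and the consequences split into two consistent parts on disjoint alphabets, one over $X$ and one over the variables of $G$. Entailment and consistency over either alphabet depend only on the corresponding part.

Let $\Pi'$ be selected in $T'$. By this splitting, its defaults from $G$ form a selected process of $G$, associated with some $w\in Q$. If $d'_i$ occurs in $\Pi'$, then $s_i$ is entailed, so $w_i=1$. Moreover, $\alpha_i$ follows from $W$ and the earlier consequences over $X$. The defaults $d'_i$ in $\Pi'$ therefore give a process of $T$ contained in $S_w$.

Suppose that this process omits part of $S_w$. Take a process of $T$ with set $S_w$, and let $d_i$ be its first omitted default. After $\Pi'$, the formula $s_i\wedge\alpha_i$ is entailed and $\gamma_i$ is consistent. This contradicts the closure of $\Pi'$. Hence the set is exactly $S_w$.

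Conversely, take a selected process of $G$ for $w$, and append the defaults $d'_i$ in the order of any process of $T$ with set $S_w$. The result is a process of $T'$. It is closed because it entails $\neg s_i$ for all $d_i\notin S_w$. This proves the first claim. It also shows that the extensions of $T'$ are obtained by adding $W\cup\cons(S_w)$ to the extension of $G$ for $w$, which proves the second.
\end{proof}

\subsection{Process-Preserving Translations}

\begin{theorem}\label{upper}
For every regular semantics, theories having extensions admit a polysize translation into normal default logic that is faithful, traceable, and process-preserving with $2m+O(\log|T|)$ auxiliary defaults. Its multiplicity is at most $2^m$. For Reiter's and justified default logic it is bijective.
\end{theorem}

\begin{proof}
A set $S$ with $W\cup\cons(S)$ consistent fails to be the set of a process if and only if, for some $S_0\subsetneq S$, the set $W\cup\cons(S_0)$ entails the precondition of no default in $S\setminus S_0$. This condition is in NP: guess $S_0$ and the countermodels. By regularity, whether $S$ is a selected set can therefore be decided in polynomial time with nonadaptive NP queries.

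These queries can be replaced by $O(\log|T|)$ adaptive ones \cite{Hem89,BH91}. Binary search finds the number of positive answers, and one more query asks for certificates of that many positive answers that lead to acceptance. The selected sets of $T$ are thus accepted by a polynomial-size oracle circuit with $m$ inputs and $O(\log|T|)$ oracle gates.

Apply Lemma~\ref{attach} to this circuit. A process is selected exactly when its set is, so the translation is process-preserving. It has one extension for each selected set, and this is a copy of the extension that the set generates. Deleting the auxiliary defaults shows traceability. The last claim follows from Lemma~\ref{basic}(3).
\end{proof}

\subsection{Bijective Translations}

In constrained and rational default logic, many selected sets may generate the same extension. The resulting duplicates can be removed under a complexity hypothesis, which Theorem~\ref{iff} will show to be necessary.

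\begin{theorem}\label{unamb}
If $\Stwo$ is nonuniformly unambiguous then, for every regular semantics, theories having extensions admit a bijective polysize translation into normal default logic.
\end{theorem}

\begin{proof}
Define the \emph{signature} of an extension $E$ as $S=\{d\in D\mid\cons(d)\in E\}$. Since $E=\Cn(W\cup\cons(S))$, distinct extensions have distinct signatures. The set of pairs $(T,S)$ such that $S$ is the signature of an extension of $T$ is in $\Stwo$: guess a process, and check with an NP oracle that it is selected and has signature $S$.

Take an unambiguous circuit for this language, fix $T$ in it, and treat the guess as part of the input. The resulting oracle circuit accepts exactly one string for each extension of $T$, and this string begins with the signature. Let $T_0$ be $T$ with all preconditions replaced by true. Every signature is the set of a process of $T_0$. Lemma~\ref{attach}, applied to $T_0$ and this circuit, gives exactly one copy of each extension of $T$ and no other extension.
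\end{proof}

\section{Impossibility of Translations}

We first prove that the solutions of a certain search problem cannot be pruned. We then encode this problem in default logic, and show that a translation that saves on any of the three costs would prune them.

\subsection{Pruning Solutions}

Fix a language $L$ and a polynomially bounded function $t=t(n)\ge1$. A \emph{list} is a sequence of $t$ pairs of strings of length $n$:
\[
\tau=\big((x_1^0,x_1^1),\dots,(x_t^0,x_t^1)\big).
\]
A \emph{choice} for $\tau$ is a string $b\in\{0,1\}^t$ such that $x_i^{b_i}\in L$ for every $i$. A list is \emph{admissible} if it has a choice.

\begin{definition}
A \emph{chooser} is a polynomial-size family of nondeterministic oracle circuits that, on a list $\tau$ and a guess, either reject or output a string. For every admissible $\tau$, the set $R(\tau)$ of possible outputs must be a nonempty set of choices for $\tau$.
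\end{definition}

If $L\in\Stwo$, there is a chooser that outputs all choices, of which there are at most $2^t$. The next theorem says that this bound is unlikely to be halved. It puts no restriction on the number of guesses leading to each output.

\begin{theorem}\label{counting}
Suppose that $L$ has a chooser with $|R(\tau)|\le2^{t-1}$ for all large $n$ and all admissible $\tau$. Then the complement of $L$ is in $\Stwo/\poly$. In particular, if $L$ is $\Stwo$-complete then $\Ptwo\subseteq\Stwo/\poly$.
\end{theorem}

The idea is to pair a string $x$ with a member of $L$ and count the outputs that choose the partner of $x$. If $x\notin L$, all outputs do. If $x\in L$, only half of them do on average. The total number of outputs is too small to make up for this loss in every pair. A large count is therefore evidence that $x\notin L$, and large counts can be certified.

\begin{proof}
Fix a large $n$. Let $L_1$ and $L_0$ be the sets of strings of length $n$ inside and outside $L$, respectively. We may assume that both are nonempty.

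A \emph{context} $c$ consists of an index $j$, a bit $\beta$, and all entries of a list except $x_j^{1-\beta}$. We require that $x_j^\beta\in L_1$ and that every other pair contains a member of $L_1$. Filling the gap with a string $x$ gives a list $c[x]$, which is admissible for every $x$. With logarithms in base two, define
\[
K(c,x)=\{b\in R(c[x])\mid b_j=\beta\},\qquad
\lambda(r)=\log(1+4tr),
\]
and $F(c,x)=\lambda(|K(c,x)|)$. Then $0\le F(c,x)\le3t$. The function $\lambda$ is increasing and concave, and for $r\ge1$ it satisfies
\begin{equation}\label{half}
\lambda(r)-\lambda(r/2)=1-\log\Big(1+\frac1{1+4tr}\Big)\ge1-\frac1{2t}.
\end{equation}

\emph{Step 1: separating two distributions.} Let $\mu_0$ and $\mu_1$ be distributions on $L_0$ and $L_1$. For $0\le j\le t$, let $\mathcal H_j$ be the following distribution on admissible lists, in which all draws are independent. In the first $j$ pairs, both entries are drawn from $\mu_1$. In each other pair, one entry is drawn from $\mu_1$ and one from $\mu_0$, and their order is uniformly random. Let $h_j$ be the expectation of $\lambda(|R(\tau)|)$ under $\mathcal H_j$. Then
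\[
\lambda(1)\le h_j\le\lambda(2^{t-1})\le\lambda(1)+t-1,
\]
so some $j\ge1$ satisfies $h_j-h_{j-1}\le1-1/t$.

Draw a context with this index $j$. Its other pairs are drawn as in $\mathcal H_j$, the bit $\beta$ is uniform, and $x_j^\beta$ is drawn from $\mu_1$. Draw $x$ independently of the context.

If $x$ is drawn from $\mu_0$, then $c[x]$ has distribution $\mathcal H_{j-1}$. Every choice for it has $b_j=\beta$. Hence $\Ex F(c,x)=h_{j-1}$.

If $x$ is drawn from $\mu_1$, then $c[x]$ has distribution $\mathcal H_j$ and is independent of $\beta$. Given $c[x]=\tau$, the expected size of $K(c,x)$ is therefore $|R(\tau)|/2$. By concavity and (\ref{half}),
\[
\Ex F(c,x)\le h_j-1+\frac1{2t}\le h_{j-1}-\frac1{2t}.
\]

\emph{Step 2: separating all strings.} Consider the finite zero-sum game in which the first player picks a context $c$, the second picks $(x_0,x_1)\in L_0\times L_1$, and the first receives $F(c,x_0)-F(c,x_1)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. By Step~1, the first player can answer each such strategy with payoff at least $1/(2t)$. By the minimax theorem, a single distribution on contexts has expected payoff at least $1/(2t)$ against every pair.

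Draw $q=576nt^4$ contexts independently from this distribution. Payoffs lie in $[-3t,3t]$. By Hoeffding's inequality, the average payoff against a fixed pair is below $1/(4t)$ with probability at most $\exp(-q/(288t^4))=\exp(-2n)$. There are at most $4^n$ pairs. Hence there are contexts $c_1,\dots,c_q$ such that, for all $x_0\in L_0$ and $x_1\in L_1$,
\begin{equation}\label{gap}
\sum_{i=1}^qF(c_i,x_0)-\sum_{i=1}^qF(c_i,x_1)\ge\frac q{4t}\ge2n+5.
\end{equation}

\emph{Step 3: certifying a large count.} We use hashing as in \cite{GS86}. For a string $x$ of length $n$, consider the Cartesian product
\[
A_x=\prod_{i=1}^q\Big(\{*\}\cup\big(\{1,\dots,4t\}\times K(c_i,x)\big)\Big).
\]
Encode its elements injectively as strings of a fixed polynomial length. We have $\log|A_x|=\sum_iF(c_i,x)$. Let $M\ge1$ be the largest value of $|A_x|$ for $x\in L_1$. By (\ref{gap}), $|A_x|\ge2^{2n+5}M$ for all $x\in L_0$.

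Choose $k$ with $2^{n+2}M\le2^k<2^{n+3}M$; it is polynomial in $n$. Let $\eta$ be a uniformly random affine map over $GF(2)$ from the encodings to $k$ bits. If $x\in L_1$, the probability that $\eta$ has a zero in $A_x$ is at most $M/2^k\le2^{-n-2}$. If $x\in L_0$, the probability that it has no zero in $A_x$ is at most $2^k/|A_x|\le2^{-n-2}$, by pairwise independence and Chebyshev's inequality. Some $\eta$ therefore satisfies, for all $x$ of length $n$,
\[
x\notin L\quad\Longleftrightarrow\quad\eta\text{ has a zero in }A_x.
\]
A polynomial-size nondeterministic oracle circuit, with $\eta$ and the contexts built in, tests the right-hand side. It guesses the zero and, for each component other than $*$, a computation of the chooser that produces the required output.
\end{proof}

\subsection{The Hard Theories}

Let $L\in\Stwo$. There are propositional formulae $\phi_n(x,y,V)$ of polynomial size such that a string $x$ of length $n$ is in $L$ if and only if $\phi_n(x,y,V)$ is valid for some value of $y$. A \emph{solution} of a list $\tau$ is a tuple $\sigma=(b,y_1,\dots,y_t)$ such that $\phi_n(x_i^{b_i},y_i,V)$ is valid for every $i$. A list is admissible exactly when it has a solution, and the first component of a solution is a choice.

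We regard the bits of $\tau$ and $\sigma$ as values of variables $u_1,\dots,u_\ell$, called list variables and solution variables respectively. We identify assignments with conjunctions of literals. Let
\[
\psi=\bigwedge_{i=1}^t\big(\neg b_i\rightarrow\phi_n(x_i^0,y_i,V)\big)\wedge\big(b_i\rightarrow\phi_n(x_i^1,y_i,V)\big).
\]
Then $\tau\wedge\sigma\models\psi$ if and only if $\sigma$ is a solution of $\tau$. For Reiter's logic we use the example of the introduction:
\[
D_R=\left\{\frac{:u_j}{u_j},\ \frac{:\neg u_j}{\neg u_j}\;\middle|\;1\le j\le\ell\right\}
\cup\left\{\frac{:\neg\psi}{\false}\right\}.
\]

\begin{lemma}\label{reiter}
In Reiter's logic, the selected processes of $\langle D_R,\emptyset\rangle$ are the sequences that consist of one default of each pair, in any order, and describe a list together with one of its solutions. The selected processes of $\langle D_R,\{\tau\}\rangle$ are those in which the list is $\tau$.
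\end{lemma}

\begin{proof}
A process cannot contain the last default, both defaults of a pair, or a default that contradicts the background theory. Every other sequence of distinct defaults is a successful process. It is closed exactly when it meets every pair and its consequences are inconsistent with $\neg\psi$.
\end{proof}

For constrained and rational logic we hide the solution from the extension, by a device taken from \cite[Lemma~3]{Lib07}. Let $a,e_1,\dots,e_\ell$ be new variables, and write $e$ for $\bigwedge_je_j$. The set $D_C$ contains the following defaults.
\begin{align*}
&\frac{:u_j\wedge e_j}{u_j\wedge e_j},\quad\frac{:\neg u_j\wedge e_j}{\neg u_j\wedge e_j}
&&\text{for each list variable }u_j,\\[1ex]
&\frac{:u_j\wedge e_j}{(a\rightarrow u_j)\wedge e_j},\quad\frac{:\neg u_j\wedge e_j}{(a\rightarrow\neg u_j)\wedge e_j}
&&\text{for each solution variable }u_j,\\[1ex]
&\frac{e\wedge(a\rightarrow\psi):\neg a}{\neg a}.
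\end{align*}

\begin{lemma}\label{constrained}
In constrained and in rational default logic, $\langle D_C,\emptyset\rangle$ has extensions. If $\tau$ is not admissible, none of them contains $\tau\wedge\neg a$. If $\tau$ is admissible, exactly one extension $E_\tau$ does, and every selected process generating $E_\tau$ describes $\tau$ and one of its solutions.
\end{lemma}

\begin{proof}
Every justification entails its consequence, so the two semantics agree. A process is successful exactly when it does not contain both defaults of a pair. A selected process thus contains exactly one default of each pair, and describes some $\tau$ and $\sigma$. Because of $e$, the last default can only follow all of these. At that point the consequences are equivalent to $\tau\wedge e\wedge(a\rightarrow\sigma)$, which entails $a\rightarrow\psi$ if and only if $\sigma$ is a solution of $\tau$.

If $\sigma$ is not a solution, the process is closed and its extension does not contain $\neg a$. If it is a solution, the last default must be applied. The extension is then $E_\tau=\Cn(\tau\wedge e\wedge\neg a)$, which does not depend on $\sigma$.
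\end{proof}

In Theorems~\ref{hints}, \ref{aux} and~\ref{copies}, we fix $0<\varepsilon<1$, take $L$ to be $\Stwo$-complete, and choose $t$ as follows. There is a constant $\kappa\ge1$, depending only on $L$, such that for every polynomial $t$ all the theories above have size at most $tn^\kappa$ for large $n$. Let $t=n^{\theta}$ with $\theta=\lceil\kappa/\varepsilon\rceil$. Then $(\theta+\kappa)(1-\varepsilon)\le\theta-\kappa\varepsilon$, so for large $n$ each of these theories $T$ satisfies
\begin{equation}\label{size}
|T|^{1-\varepsilon}\le t-2.
\end{equation}
We ignore the lengths at which $L$ is empty, since they have no admissible lists.

\subsection{Consequence-Preserving Translations}

\begin{theorem}\label{hints}
If there is a consequence-preserving translation from Reiter's default logic into a regular fail-safe semantics that is polynomial-time with $|T|^{1-\varepsilon}$ bits of hint, then $\Ptwo\subseteq\Stwo/\poly$.
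\end{theorem}

\begin{proof}
Let $f$ compute the translation. On a list $\tau$, the chooser forms $T=\langle D_R,\{\tau\}\rangle$ and guesses a string $w$ of length at most $t-2$. The rest of its work is deterministic with an NP oracle. It rejects if $f(T,w)$ is not a default theory. Otherwise it computes a selected process of $f(T,w)$ by Lemma~\ref{basic}(2). It then finds the lexicographically first model of the generated extension, over the variables of both theories. If the values of the solution variables in this model form a solution of $\tau$, it outputs the first component. Otherwise it rejects.

Let $\tau$ be admissible. By Lemma~\ref{reiter}, $T$ has extensions, and the disjunction of all solutions of $\tau$ is a skeptical consequence of $T$. For the correct hint, this disjunction belongs to every extension of $f(T,w)$, so the chooser produces an output. All outputs are choices, and there are fewer than $2^{t-1}$ guesses. Theorem~\ref{counting} applies.
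\end{proof}

The same proof works if $f$ is computed by polynomial-size oracle circuits. The theorem also covers faithful translations, since they preserve consequences.

\subsection{Process-Preserving Translations}

The next bound does not require the translation to be computable or to preserve any consequence.

\begin{theorem}\label{aux}
If there is a polysize translation from Reiter's default logic into a regular fail-safe semantics that is process-preserving with $|T|^{1-\varepsilon}$ auxiliary defaults, then $\Ptwo\subseteq\Stwo/\poly$.
\end{theorem}

\begin{proof}
The theory $T=\langle D_R,\emptyset\rangle$ has extensions and depends only on $n$. Its translation $T'$ can therefore be built into a circuit. For a list $\tau$, let $D_\tau$ be the set of defaults of $D_R$ that assign the list variables according to $\tau$, and let $D'_\tau$ be their counterparts in $T'$.

On input $\tau$, the chooser guesses a set $J$ of auxiliary defaults. It rejects unless $\ord(D'_\tau\cup J)$ exists and is successful. Otherwise it extends this process to a selected one by Lemma~\ref{basic}(2). Deleting the auxiliary defaults gives a selected process of $T$ that contains $D_\tau$. By Lemma~\ref{reiter}, this process describes a solution of $\tau$. The chooser outputs its first component.

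If $\tau$ is admissible, some selected process of $T$ begins with the defaults of $D_\tau$. It comes from a selected process of $T'$. The prefix of the latter that ends with the last default of $D'_\tau$ is successful, and its set is $D'_\tau\cup J$ for some set $J$ of auxiliary defaults. Success depends only on this set, so the guess $J$ is not rejected. By (\ref{size}) there are at most $2^{t-2}$ guesses, and Theorem~\ref{counting} applies.
\end{proof}

\subsection{Faithful Translations}

The two previous choosers have few outputs because they have few guesses. The next one guesses a whole selected set of the translated theory, and only its number of outputs is small.

\begin{theorem}\label{copies}
If there is a traceable polysize translation from constrained or rational default logic into Reiter's or justified default logic with multiplicity at most $2^{|T|^{1-\varepsilon}}$, then $\Ptwo\subseteq\Stwo/\poly$. This includes translations into normal default logic.
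\end{theorem}

\begin{proof}
Let $T=\langle D_C,\emptyset\rangle$. Build its translation $T'$ and the tracing circuit into the chooser. On input $\tau$, the chooser guesses a set $S$ of defaults of $T'$. It rejects unless $\ord(S)$ exists, is selected, and generates an extension containing $\tau\wedge\neg a$. Otherwise it applies the tracing circuit to $\ord(S)$ and outputs the first component of the solution described by the resulting process.

Let $\tau$ be admissible. By faithfulness and Lemma~\ref{constrained}, the extensions of $T'$ that contain $\tau\wedge\neg a$ are exactly the copies of $E_\tau$. There is at least one, and by (\ref{size}) there are at most $2^{t-2}$. By Lemma~\ref{basic}(3), each is generated by exactly one selected set. For each of these sets, the traced process generates $E_\tau$, so it does describe a solution of $\tau$. Hence $R(\tau)$ is a nonempty set of at most $2^{t-2}$ choices, and Theorem~\ref{counting} applies.
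\end{proof}

For bijective translations that need not be traceable, we obtain an exact condition.

\begin{theorem}\label{iff}
Fix constrained or rational default logic as the source, and Reiter's or justified default logic as the target. For translations of theories having extensions, the following are equivalent:
\begin{enumerate}
\item there is a bijective polysize translation from the source into the target;
\item $\Stwo$ is nonuniformly unambiguous;
\item every regular semantics has a bijective polysize translation into normal default logic.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{unamb} shows that (2) implies (3). Statement (3) implies (1) because the two targets agree on normal theories.

Assume (1), and let $L$ be any language in $\Stwo$. Form $\langle D_C,\emptyset\rangle$ with $t=1$, and let $T'$ be its translation. Given $x$, let $\tau$ consist of the single pair $(x,x)$. Guess a set $S$ of defaults of $T'$, and accept if $S$ is a selected set whose extension contains $\tau\wedge\neg a$. This is a polynomial-size nondeterministic oracle circuit. By Lemma~\ref{constrained}, bijectivity and Lemma~\ref{basic}(3), it has one accepting guess if $x\in L$ and none otherwise.
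\end{proof}

\section{Conclusions}

Unless the polynomial hierarchy collapses, the two impossibility results of \cite{Lib04} withstand almost linear help: $|T|^{1-\varepsilon}$ bits of hint in one case, and $|T|^{1-\varepsilon}$ auxiliary defaults in the other. Linear help overcomes both. The faithful translation of that paper can be made bijective for Reiter's and justified default logic. For constrained and rational default logic, under the same assumption, no polysize improvement of it that remains traceable has multiplicity at most $2^{|T|^{1-\varepsilon}}$.

These results relate to earlier work as follows.

\begin{enumerate}
\item The framework, the use of a fixed extension as a fallback, and the greedy completion of processes come from \cite{Lib04}. Its lower bounds concern translations with no hint and no auxiliary defaults. The first of them assumes only $\Stwo\cap\Ptwo\ne\Delta^p_2$, whereas Theorem~\ref{hints} uses a nonuniform assumption.

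\item Liberatore \cite{Lib07} gave bijective polysize translations from Reiter's logic into justified and constrained logic. Theorem~\ref{upper} reaches normal defaults. The table of polysize translations in that paper has four open entries, and these are the four cases of Theorem~\ref{iff}. It is shown there that such translations have consequences for the counting hierarchy, and that polynomial-time ones imply $\Stwo=\mathrm{UP}^{\mathrm{NP}}$. Our implication from (1) to (2) is a nonuniform counterpart of the latter result. We add the converse. For traceable translations, we also obtain the collapse of the polynomial hierarchy that \cite{Lib07} names as a desirable conclusion.

\item Hemaspaandra, Naik, Ogihara and Selman \cite{HNOS96} proved that pruning the solutions of NP search problems to a single one collapses the hierarchy. The case $t=1$ of Theorem~\ref{counting} corresponds to their argument on selective sets, one level higher. Constant numbers of solutions are treated in \cite{NRRS98,HOW02}.

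\item Drucker \cite{Dru13} proved that probabilistic polynomial-time SAT solvers have nearly exponentially small success probability unless $\mathrm{NP}\subseteq\mathrm{coNP}/\poly$. Theorems~\ref{hints} and~\ref{aux} concern short guesses, and could presumably also be derived from a relativized form of that result. Theorem~\ref{copies} is of a different kind, since a bound on the number of outputs gives no useful bound on the probability of finding one. The use of minimax and sampling to produce advice follows Drucker's work on instance compression \cite{Dru15}.
\end{enumerate}

Two questions remain. One is whether $|T|^{1-\varepsilon}$ can be replaced by a linear function of $m$ in the lower bounds. The other is whether traceability can be dropped from Theorem~\ref{copies}. By Theorem~\ref{iff}, doing so even for multiplicity one amounts to proving that nonuniform unambiguity of $\Stwo$ implies $\Ptwo\subseteq\Stwo/\poly$.

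\end{document}
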